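# A RANDOMIZED SIMPLEX RULE WITH $m^{O(\log m/\log\log m)}$ EXPECTED ITERATIONS

Claude

*Autonomous unpublished manuscript*

**1. Origin of the problem.** The simplex procedure passes from one feasible basis to another without lowering the objective. Eisemann [1, Sec. 13] shows that no basis can recur once ties are broken by perturbation. A problem with $m$ equations and $n$ variables is therefore finished within $\binom nm$ iterations. His argument permits any improving column to enter, and so leaves two questions:

1. How short a sequence of improving iterations is sure to exist?
2. How short a sequence can be secured by a rule which has only polynomial time for each choice?

The published answers, reviewed in Sec. 14, are far apart. For $n=2m$ they are $m^{O(\log m)}$ for the first question and $\exp O(m^{1/2})$, in expectation, for the second.

We give a rule with polynomial time per iteration whose expected number of iterations is $m^{O(\log m/\log\log m)}$, whatever $n$ may be. The exponent is thus of smaller order than in either bound. The data are assumed rational, and ties in the objective, as well as in the ratio test, are broken by perturbation. The rule tosses coins, solves auxiliary linear programs, and keeps records which may exceed polynomial size. The result concerns the course of the simplex procedure; it is not offered as a faster way of finding the optimum.

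**2. Mathematical formulation.** The problem is to find $x$ such that

$$Ax=b,\qquad x\ge0,\qquad f=c\cdot x=\text{a maximum}. \tag{2.1}$$

Here $A$ is an $m\times n$ matrix of rank $m$, all data are rational, and a feasible basis is given.

An *iteration* introduces one column into the basis and removes another by the ratio test. A *pivot rule* is a program which chooses the entering column. It may use fair coins and random-access storage retained between iterations. An *operation* is a computation whose time is bounded by a fixed polynomial in the binary length of the data. Logarithms written $\log$ are to base 2.

**3. Conversion to a problem without ties.** Let $A_0$ be the matrix of the given basis.

*Rule 1. Replace $b$ by $b+A_0(\epsilon,\epsilon^2,\dots,\epsilon^m)^T$. Adjoin a variable $x_{n+1}\ge0$ and the equation $x_1+\dots+x_{n+1}=M$, where $M$ exceeds the coordinate sum of every basic solution. Replace $c_j$ by $c_j-\eta^j$ for $j\le n$.*

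After the first change, every basic variable is a non-zero polynomial in $\epsilon$. After the last, every reduced cost of a non-basic column is a non-zero polynomial in $\eta$, as is the difference in objective between any two vertices. By Cramer's rule the coefficients have polynomial binary length. We can therefore choose positive $\epsilon$, $M$, $\eta$, in that order and of polynomial length, so that each polynomial has the sign of its lowest non-zero coefficient.

Call the resulting bounded polytope $Q$. Its vertices with $x_{n+1}=0$ lie inside unbounded edges of the perturbed system. Thus every vertex has exactly $m+1$ positive coordinates, and distinct vertices have distinct perturbed objective values. We order the vertices by these values, writing $x<y$.

The given basis determines a vertex of $Q$. As long as $x_{n+1}>0$, an improving edge of $Q$ is an iteration for (2.1) which preserves feasibility and does not lower $f$. If the highest vertex is reached in this way, its basis is optimal for (2.1). Otherwise the first edge to arrive at $x_{n+1}=0$ has, in the original variables, a direction $z\ge0$ with $Az=0$ and $c\cdot z>\sum\eta^jz_j>0$. Then $f$ is unbounded and we stop. It therefore suffices to climb to the highest vertex of $Q$.

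For a vertex $x$ and a set $P$ of indices put

$$Z(x)=\{v:x_v=0\},\qquad F(P)=\{x\in Q:x_v=0\text{ for all }v\in P\}.$$

We write $P+v$ for $P\cup\{v\}$. If $F(P)$ is not empty, its highest vertex is $\operatorname{top}(P)$, and every other vertex of $F(P)$ has an improving edge within $F(P)$. Rational linear programs can be solved exactly in polynomial time [3]. Finding $\operatorname{top}(P)$, or finding that $F(P)$ is empty, is therefore one operation.

**4. Termination theorems.** Our result is the following.

*Theorem 1. There are an absolute constant $C$ and a randomized pivot rule with the following properties, for every rational problem (2.1) with $m\ge4$ and every feasible starting basis.*

*(i) Every iteration preserves feasibility, does not lower $f$, and strictly improves the perturbed problem of Sec. 3. The procedure always ends with an optimal basis or an improving unbounded edge.*

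*(ii) The time spent on each iteration is polynomial in the binary length of the data.*

*(iii) The expected number of iterations is at most $m^{C\log m/\log\log m}$.*

We first allow ourselves to explore $Q$ before making any iteration. Every improving edge computed during the exploration is recorded. We say that $y$ is *reached from* $x$ if the record contains an improving path from $x$ to $y$, possibly of length zero.

*Theorem 2. Let $P_0$ and $V$ be disjoint sets of indices with $|V|\le N$, where $N\ge4$, and let $x$ be a vertex of $F(P_0)$. A randomized procedure, the search $(P_0,V,x)$, finds a vertex $y\in F(P_0)$, reached from $x$, such that*

$$y=\operatorname{top}(P_0)\qquad\text{or}\qquad Z(y)\not\subseteq P_0\cup V. \tag{4.1}$$

*Its expected number of operations is $N^{O(\log N/\log\log N)}$.*

The classical argument [10, 11] holds one variable at a time at zero. It pays a factor of order $N$ for each halving of the number of variables in play. We shall instead try, for each candidate variable, to finish from the top of its face at a much lower cost. If all the trials succeed, we can afford to proceed one variable at a time. If they do not, the unsuccessful trials furnish a means of holding many variables at zero at once.

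Theorem 2 is proved in Secs. 5–12, and Theorem 1 in Sec. 13.

**5. Initial set-up.** The search is defined by induction on $N=|V|$. If $N$ is at most a sufficiently large absolute constant $N_0$, follow improving edges in $F(P_0)$ until (4.1) holds. Each earlier vertex is determined by $Z(y)\cap V$, so at most $2^N$ edges are needed.

Let $N>N_0$ and $U=P_0\cup V$. For $P_0\subseteq P\subseteq U$, a vertex $y\in F(P)$ is *final for $P$* if $y=\operatorname{top}(P)$ or $Z(y)\not\subseteq U$. Put

$$w=\lfloor(\log N)^{1/7}\rfloor,\qquad L=w^2,\qquad K=2^{w^3},\qquad H=2w^4.$$

Let $G$ be the power of 2 with $N^{2/L}\le G<2N^{2/L}$, and let $p=G^{1-L}$. For $0\le h\le H$ put

$$\Phi_h=\frac NK\Big(1-\frac1w\Big)^{-h},\qquad s_h=\frac NK(8L)^{-h},\qquad \delta_h=5^{\,h-H-2}.$$

Let $r$ be the largest integer with $(1-1/w)^r\ge3/w$, so that $r\sim w\ln w$. Write $h^-=\max(0,h-r)$. For large $N_0$ we have

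$$\Phi_H\ge Nw^L,\qquad \Phi_0\ge w^{L+1},\qquad \Phi_{h^-}\ge3\Phi_h/w,\qquad Np\le\delta_0. \tag{5.1}$$

The first inequality follows from $\Phi_H\ge Ne^{2w^3}/K\ge N2^{w^3}$, and the third from the choice of $r$. The other two follow from $N\ge2^{w^7}$ and $p\le N^{-3/2}$.

Moreover, as $N\to\infty$,

$$N/s_H,\quad 1/\delta_0,\quad L,\quad \log N\qquad\text{are all }G^{o(1)}, \tag{5.2}$$

since their logarithms are $O(w^4\log w)$, whereas $\log G\ge2w^5$.

**6. Rankings, collectors, and answers.** Let $P_0\subseteq P\subseteq U$, and let $x$ be a vertex of $F(P)$. A *ranking* is a function $\ell:U\setminus P\to\{0,1,\dots,L\}$. An index of rank $j>0$ has weight $w^j$, and an index of rank 0 has weight 0. The total weight is written $\|\ell\|$. When $P$ is enlarged we keep the name $\ell$ for the restricted function.

*Random letters* are independent symbols, equal to 1 with probability $p$ and to 0 otherwise.

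A *collector* for $(P,x)$, of rank $j$ and with support $B\subseteq U\setminus P$, is a randomized procedure. It receives a word of $G^j$ letters for each $v\in B$, and returns a vertex $y\in F(P)$ reached from $x$. It has *error* $\delta$ if, when the letters are random,

$$\Pr\{\text{the word of }v\text{ contains a 1, and }v\notin Z(y)\}\le\delta pG^j\qquad\text{for every }v\in B. \tag{6.1}$$

A collector can be restricted to a subset of its support, with the same error, by supplying the other words at random.

Collectors of rank 0 will always be *tables*. A table stores, for each $v\in B$, a vertex $y_v\in F(P+v)$ reached from $x$. It returns $y_v$ for the least $v$ whose letter is 1, and returns $x$ if there is none. The event in (6.1) then requires a second letter 1, so its probability is at most $Np^2$. By (5.1), a table has error $\delta_0$. A table is restricted by deleting entries.

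An *$h$-answer* for $(P,x,\ell)$ is either

(i) a vertex final for $P$ and reached from $x$; or

(ii) a collector for $(P,x)$ of some rank $j<L$ and error $\delta_h$, whose support consists of at least $s_h$ indices, all having $\ell(v)=j$.

A *call of height $h$* receives $(P,x,\ell)$ with $\|\ell\|\le\Phi_h$ and seeks an $h$-answer. At height 0, the set $V_+$ of indices of positive rank has at most $N/K$ members.

*Rule 2 (height 0). Start with $B$ empty. Perform the search $(P,V_+\cup B,x)$. If its result $y$ is final for $P$, return it. Otherwise $Z(y)$ contains an index $v\in U\setminus(P\cup V_+\cup B)$. Add $v$ to $B$ and store $y_v=y$. Repeat until $|B|\ge s_0$, and then return the table.*

This always gives a 0-answer. It uses only searches on sets of at most $2N/K$ indices.

**7. Runs and phases.** In Secs. 7–10 we fix a call $(P,x,\ell)$ of height $h\ge1$ and abbreviate

$$\Phi=\Phi_h,\qquad s=s_{h-1},\qquad\delta=\delta_{h-1},\qquad J=\lceil48N/(s\delta)\rceil.$$

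We assume for the present that calls of smaller height always return correct answers. This assumption is removed in Sec. 12.

Every subsidiary call will use a ranking $k\le\ell$. Its result is read as follows.

*Rule 3. Accept a final vertex as an $h$-answer for $\ell$. If a collector of rank $j$ is returned and $\ell=j$ on at least half its support, restrict it to those indices and accept it as an $h$-answer for $\ell$. Otherwise restrict it to the indices with $\ell>j$, and call it deficient.*

The accepted answer refers to the face and starting vertex of the subsidiary call. A deficient collector has error $\delta$ and at least $s/2$ indices in its support.

A *run* starts in the state $(P,x)$ and proceeds by steps. A step from $(P',x')$ does one of two things. It may *stop* the run with an $h$-answer for $(P',x',\ell)$. Or it passes to a state $(P'',x'')$, where $P'\subseteq P''\subseteq U$ and $x''\in F(P'')$ is reached from $x'$. The indices of $P''\setminus P'$ are then said to be *frozen*.

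Each index has a tape of random letters, read from left to right, no letter being read twice. A step which does not stop the run *exposes* certain unfrozen indices, that is, it reads further letters from their tapes. All other random choices use fresh coins.

Steps are grouped into *phases*. An index is *saturated* in a phase once at least $G^{\ell(v)}$ letters of its tape have been read during that phase. The phase is complete as soon as a step leaves at least $s/4$ indices saturated. A run which is not stopped ends after $J$ complete phases.

**8. The individual step.** In the state $(P',x')$, arrange the indices $v\in U\setminus P'$ in increasing order of $\operatorname{top}(P'+v)$. Put those with empty faces first, and break ties by index. The indices in the longest initial segment of $\ell$-weight at most $2\Phi/w$ are *low*, and the others are *high*.

If there is any high index, the low ones weigh more than $2\Phi/w-w^L\ge\Phi/w$. In every case, therefore,

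$$\text{the high indices weigh at most }\Phi_{h-1}. \tag{8.1}$$

The step begins with a survey of the high faces.

*Rule 4 (survey). Start with the ranking $k=0$ and an empty list. Take in turn each high $u$ for which $F(P'+u)$ is not empty, and make the call $(P',\operatorname{top}(P'+u),k)$ at height $h^-$.*

*If Rule 3 gives an $h$-answer, store it and pass to the next $u$. Otherwise enter the deficient collector in the list and raise $k$ by 1 on its support. If now $\|k\|>3\Phi/w$, break off the survey; if not, try the same $u$ again.*

These calls are permitted by (5.1), and $k\le\ell$ throughout. Each entry raises $\sum k(v)$ by at least $s/2$, so the list has at most $2LN/s$ entries. The vertices $\operatorname{top}(P'+u)$ need not have been reached from $x'$.

*Rule 5 (short step, when the survey is completed). At height $h^-$, make a call from $(P',x')$ with the ranking which equals $\ell$ on low indices and 0 on high ones. If Rule 3 gives an $h$-answer, stop the run.*

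*Otherwise it gives a deficient table, whose support $W$ consists of high indices. Read one letter for each unsaturated index of $W$. If any letter is 1, take the least such index $v$ and pass to $(P'+v,y_v)$. If none is, keep the state.*

The ranking used here weighs at most $2\Phi/w\le\Phi_{h^-}$.

Suppose instead that the survey is broken off, and put $Y=\{v:k(v)=\ell(v)>0\}$. Outside $Y$ the $k$-weight is at most $\Phi/w$, so $Y$ weighs more than $2\Phi/w$. Let $\ell'$ be obtained from $\ell$ by subtracting 1 on $Y$. This removes at least half the weight of $Y$, whence $\|\ell'\|\le\Phi-\Phi/w=\Phi_{h-1}$.

*Rule 6 (long step, when the survey is broken off). Make the call $(P',x',\ell')$ at height $h-1$. If Rule 3 gives an $h$-answer, stop the run.*

*Otherwise it gives a deficient collector $\Gamma$ of some rank $j$, with support $W\subseteq Y$ and $\ell=j+1$ on $W$. Choose the listed collector $\Gamma'$ of rank $j$ whose support contains the most unsaturated indices of $W$. Let $E$ be the set of these indices, and restrict both collectors to $E$.*

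*Read $G^j$ letters for each $v\in E$, and give the same words to $\Gamma$ and $\Gamma'$. If they return $y$ and $y'$ respectively, pass to*

$$P''=P'\cup\big(E\cap Z(y)\cap Z(y')\big),\qquad x''=y.$$

The two collectors serve different purposes. The first carries us into $F(P'')$. The second shows that this face has a high top. Indeed $y'\in F(P'')$, and $y'$ is reached from $\operatorname{top}(P'+u)$ for some high $u$. Hence

$$\operatorname{top}(P'')\ge\operatorname{top}(P'+v)\qquad\text{for every low }v\text{ with }F(P'+v)\ne\emptyset. \tag{8.2}$$

*Lemma 1. (i) Only indices of positive rank are exposed, and an exposure of $v$ reads at most $G^{\ell(v)-1}$ letters.*

*(ii) Suppose $\lambda$ letters of $v$ are about to be read. Given the past, the probability that one of them is 1 and that $v$ is not frozen in this step is at most $2\delta p\lambda$.*

*(iii) A phase contains at most $8LG(N/s)^2+1$ long steps and at most $4G^LN/s+1$ short steps.*

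*Proof.* Part (i) is contained in the rules. For (ii), the collectors and the exposed set are chosen before the letters are read. Apply (6.1) to the restricted table in a short step, and to each of the two collectors in a long step.

For (iii), fewer than $s/4$ indices are saturated when a step begins. Thus $W$ contains at least $s/4$ unsaturated indices. A short step exposes all of them, and no index is exposed more than $G^L$ times in a phase.

In a long step, every $v\in W$ has had $k(v)$ raised from $j$ to $j+1$. It therefore belongs to the support of a listed collector of rank $j$. Hence $\Gamma'$ exists, and

$$|E|\ge\frac{s/4}{2LN/s}=\frac{s^2}{8LN}.$$

An index is saturated after at most $G$ exposures in long steps. Counting exposures gives both bounds, with one extra step allowed for stopping. ∎

**9. Release of frozen indices.** When a run stops, its answer refers to the last state. We carry it backwards, one step at a time. Suppose that a step led from $(P',x')$ to $(P'',x'')$, and that an $h$-answer for $(P'',x'',\ell)$ is at hand.

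*Rule 7. Keep the answer if it is a collector or a vertex final for $P'$. Otherwise it is $y=\operatorname{top}(P'')$, and $y\ne\operatorname{top}(P')$.*

*If the step was short, with $P''=P'+v$, use the answer stored for $v$ in its survey.*

*If the step was long, follow one improving edge in $F(P')$ from $y$ to $y^+$. At height $h-1$, make a call from $(P',y^+)$ with the ranking which equals $\ell$ on high indices and 0 on low ones, and apply Rule 3.*

*Lemma 2. Rule 7 gives an $h$-answer for $(P',x',\ell)$.*

*Proof.* Every vertex reached from $x''$ is reached from $x'$, and $F(P'')\subseteq F(P')$. This settles the case in which the answer is kept. In a short step $v$ is high and $F(P'+v)$ is not empty, so an answer was stored. Its starting vertex $y$ has now been reached from $x'$.

In a long step the call is permitted by (8.1). A deficient result would have to be a table containing a low index $v$. It would exhibit a vertex of $F(P'+v)$ at least as high as $y^+>\operatorname{top}(P'')$, contrary to (8.2). ∎

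A stopped run thus yields an $h$-answer for $(P,x,\ell)$.

**10. Construction of a new collector.** We now make use of runs which do not stop. Let $S_i$ be the set of indices saturated in phase $i$ if that phase is completed, and let $S_i$ be empty otherwise. At the end of phase $i$ define

$$\pi_i(v)=\Pr\{v\notin S_{i+1}\cup\dots\cup S_J\mid\text{the run so far}\}.$$

This depends only on $i$, $v$, and the current state. A *continuation* is a fresh execution of the remaining phases from that state.

Let $B$ be a set of indices of the same rank $j$, and define a procedure $\Gamma_{i,B}$ as follows. It places the words it receives at the beginning of the corresponding tapes, performs a continuation, and returns the vertex of the last state. It does so whether or not the continuation is stopped, and it does not use Rule 7. The returned vertex lies in $F(P)$, is reached from $x$, and vanishes at every frozen index.

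*Lemma 3. If $\pi_i(v)\le\delta$, then $1\le\ell(v)\le L-1$. If $\pi_i(v)\le\delta$ for all $v\in B$, then $\Gamma_{i,B}$ is a collector with error $5\delta=\delta_h$.*

*Proof.* Suppose no exposure of $v$ reads more than $\lambda$ letters. In a continuation, the exposures beginning among the first $\lambda$ letters read at most $2\lambda$ letters in all. Summing the conditional probabilities of Lemma 1(ii) gives

$$\Pr\{\text{one of these exposures reads a 1 and fails to freeze }v\}\le4\delta p\lambda. \tag{10.1}$$

An index of rank 0 is never exposed, so it has $\pi_i(v)=1$.

For an index of rank $L$, take $\lambda=G^{L-1}=1/p$. If it is saturated later, the exposures preceding its last one read at least $G^L-\lambda\ge\lambda$ letters and leave it unfrozen. Either the first $\lambda$ letters are all 0, or the event in (10.1) occurs. The probability is at most $e^{-1}+4\delta<1/2$, since $\delta\le1/125$. Hence $\pi_i(v)>1/2$, and the first assertion follows.

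Now let $v\in B$ and take $\lambda=G^j$. Suppose its word contains a 1 but $v$ is never frozen. If the first 1 is read, the event in (10.1) occurs. If it is not read, fewer than $\lambda$ letters are read altogether, and an unread letter of the word is 1.

The probability that fewer than $\lambda$ letters are read is at most $\pi_i(v)\le\delta$. Given the whole continuation, the unread letters are still random, so the probability of a 1 among those of the word is at most $p\lambda$. The two cases together have probability at most $5\delta p\lambda$. ∎

Call a completed phase $i$ *good* if at least $s/8$ indices have $\pi_i(v)\le\delta/3$.

*Lemma 4. With probability at least $1/2$, a run stops or has a good phase.*

*Proof.* Put

$$X=\sum_{i=1}^J\ \sum_{v\in S_i}\pi_i(v).$$

The expected contribution of the pair $(i,v)$ is the probability that $S_i$ is the last of these sets to contain $v$. For fixed $v$ these events are disjoint. Hence the expectation of $X$ is at most $N$.

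If all $J$ phases are completed and none is good, each $S_i$ contains more than $s/8$ indices with $\pi_i(v)>\delta/3$. Then $X>Js\delta/24\ge2N$. By Markov's inequality this has probability at most $1/2$. ∎

We can now state the whole call.

*Rule 8 (height $h\ge1$). Make up to $G$ independent runs from $(P,x)$. If one stops, return the answer supplied by Rule 7.*

*After a run which does not stop, take each $i\le J$ and estimate all the $\pi_i(v)$ by their frequencies in $G$ independent continuations. If some rank $j$, with $1\le j\le L-1$, has at least $s_h$ indices with estimate at most $2\delta/3$, take these as $B$ and return $\Gamma_{i,B}$.*

*If nothing is returned after $G$ runs, report failure.*

*Lemma 5. If calls of smaller height always return correct answers, Rule 8 returns an $h$-answer with probability at least $1-\exp(-G^{1/2})$.*

*Proof.* Suppose all estimates are within $\delta/3$ of their true values. Any collector returned is then correct by Lemma 3. A good phase supplies at least $s/8$ indices with estimate at most $2\delta/3$, all with ranks between 1 and $L-1$. At least $s/(8L)=s_h$ of them share a rank, so a collector is returned.

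Hoeffding's inequality [4] bounds by $2e^{-2Ga^2}$ the probability that a frequency in $G$ independent trials differs from its mean by more than $a$. With Lemma 4, the probability of failure or of an incorrect answer is therefore at most

$$2^{-G}+2GJN\exp(-2G\delta^2/9).$$

By (5.2) this is less than $\exp(-G^{1/2})$ when $N_0$ is large. ∎

**11. Count of operations.** The *size* of a computation is the number of operations and calls it contains, at all depths. Each search made by Rule 2 is counted as a single unit.

*Lemma 6. Put $\mu=\max\{6G^4,(2N^5)^{1/r}\}$. A call of height $h$, and any execution of a collector returned by it, has size at most $T_h=N^2\mu^{h+r}$.*

*Proof.* At height 0 the size is at most $N^2$.

At height $h\ge1$, the runs and continuations of Rule 8 contain at most $G(1+JG)J=G^{2+o(1)}$ phases. By Lemma 1(iii) and (5.2), they contain at most $G^4$ long steps, and at most $G^{L+3}\le N^3$ steps in all.

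Only long steps require height $h-1$. Each requires at most three such computations: the call in Rule 6, the execution of $\Gamma$, and the call in Rule 7.

Any step uses, in addition, at most $N+2LN/s+1\le2N$ calls or executions at height $h^-$. It also uses $O(N)$ operations of its own, including those for restricting collectors and counting frequencies.

By induction, the size at height $h^-$ is at most $N^2\mu^h$; when $h<r$ we use the bound $N^2$ at height 0. The size of the call is consequently at most

$$3G^4N^2\mu^{h-1+r}+N^5N^2\mu^h\le T_h.$$

A returned collector either performs a single continuation, which the same count covers, or is a restriction of a collector from a smaller height. ∎

Since $G<2N^{2/w^2}$ and $r\sim w\ln w$, we have $\log\mu=O(\log N/(w\ln w))$. Also $H+r\le3w^4$. Therefore

$$\log T_H=O\!\left(\frac{w^3\log N}{\ln w}\right). \tag{11.1}$$

**12. Convergence.** The search itself is as follows.

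*Rule 9. Give every index of $V$ the rank $L$, and make the call of height $H$ from $(P_0,x)$. If any call within it reports failure, abandon the attempt. Repeat with fresh coins until a vertex is returned.*

The call is permitted by (5.1). A collector is an answer only if its rank is less than $L$ and agrees with the ranking on its support. Here, then, the only possible answer is a final vertex, which is what (4.1) requires.

We must now remove the assumption made in Sec. 7. Apart from a reported failure, the only possible defect in a call is that a returned collector violates (6.1). Its rank and the size of its support are as stated, all tables are exact, and all vertices said to be reached are reached. Lemma 1(iii), Lemma 6, and the exclusion of a deficient result in Lemma 2 use only these facts. Thus every attempt has size at most $T_H$, and any vertex it returns satisfies (4.1).

For the analysis, define a *corrected* process by induction on the height. Whenever a call ends without a correct answer, replace its result by the top of its face, and add an improving path to that vertex to the record free of charge. The same correction applies to calls made inside collectors. The probabilities in (6.1) and the $\pi_i(v)$ are understood to refer to this process.

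The assumption of Sec. 7 holds in the corrected process. By Lemma 5, each call needs correction with probability at most $\exp(-G^{1/2})$, given everything before it starts. There are at most $T_H$ calls. By (5.2) and (11.1), the probability of any correction is at most

$$T_H\exp(-G^{1/2})\le\tfrac12.$$

Driven by the same coins, the actual and the corrected processes agree until the first correction. Each actual attempt therefore succeeds with probability at least $1/2$.

Let $R(N)\ge1$ be the supremum of the expected number of operations over searches with $|V|\le N$. A search with $|V|=N>N_0$ has expected cost at most

$$2T_H\,R(2N/K). \tag{12.1}$$

Put $u=\log N$ and $g(u)=u^2/\ln u$. By (11.1) there is a constant $a$ with $\log(2T_H)\le aw^3u/\ln u$. The smaller argument in (12.1) has logarithm $u'=u-w^3+1\ge u/2$. Since $g'(t)\ge t/\ln t$ for $t\ge e$,

$$g(u)-g(u')\ge\frac{(w^3-1)u}{2\ln u}\ge\frac{w^3u}{4\ln u}.$$

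As $g$ is increasing for $u\ge2$, induction gives $\log R(N)\le a_0+4a\,g(\log N)$ for $N\ge4$, where the constant $a_0$ covers $N\le N_0$. This proves Theorem 2. ∎

**13. Conversion to a pivot rule.** When $V$ consists of all indices outside $P$, the search $(P,V,y)$ necessarily ends at $\operatorname{top}(P)$. A path from $y$ can then be extracted from the record by breadth-first search, at a constant multiple of the cost. We call this whole computation *planning* from $y$ in $F(P)$.

A pivot rule cannot wait for a plan, since it must keep making iterations. It can, however, plan from a vertex which it is certain to visit later.

*Rule 10 (climbing $F(P)$). While the current vertex $x$ differs from $\operatorname{top}(P)$, do the following.*

*(i) Choose $v\in Z(x)\setminus P$, put $y=\operatorname{top}(P+v)$, and begin planning from $y$ in $F(P)$.*

*(ii) As long as $x\ne y$ and the plan is unfinished, perform one operation of the planning and one improving iteration within $F(P+v)$.*

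*(iii) If the plan is finished, climb $F(P+v)$ by the present rule, arriving at $y$. Then follow the plan to $\operatorname{top}(P)$.*

*(iv) Otherwise $x=y$. Discard the unfinished plan and, unless $y=\operatorname{top}(P)$, make one improving iteration within $F(P)$.*

The index in (i) exists, for $Z(x)=P$ would make $F(P)$ a single point.

Apply Rule 10 with $P$ equal to the set of indices which vanish both at the starting vertex and at the highest vertex of $Q$. The top of this face is the highest vertex of $Q$. At most $N=2m+2$ indices lie outside $P$.

After the iteration in (iv), the current vertex is higher than $\operatorname{top}(P+v)$. That index $v$ is never again zero while $F(P)$ is being climbed. Thus one application of Rule 10 begins at most $N$ plans. It makes at most one recursive application, and the recursion has at most $N$ levels at which plans are begun. At most $N^2$ plans are begun in all.

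Suppose a plan would take $T$ operations if left to finish. It accounts for at most $T$ iterations in (ii), at most $T$ along its own path in (iii), and one in (iv). Whatever has happened before the plan begins, the expectation of $T$ is $O(R(N))$. The expected number of iterations is therefore

$$O\big(N^2R(N)\big)=m^{O(\log m/\log\log m)}.$$

Between consecutive iterations there are only $O(N)$ operations. No vertex recurs, so there are at most $2^{n+1}$ iterations, and all storage addresses have polynomial length. Together with Sec. 3, this proves Theorem 1. ∎

**14. Alternative methods.** The rule used in [1], which chooses the most negative reduced cost, can take exponentially many iterations [5]. The randomized rules of Kalai [6] and of Matoušek, Sharir and Welzl [7] have subexponential bounds. Hansen and Zwick [8] improved these, obtaining $\exp O(m^{1/2})$ when $n=2m$. This line of work is cited in [9] as giving the best worst-case bounds for pivot rules. Unlike Rule 10, these rules need no separate method for solving linear programs.

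Short paths were known to exist by the work of Kalai and Kleitman [10] and, for improving paths, of Kalai [11]. For paths which need not be improving, Todd [12] obtained the bound $m^{\log d}$, where $d=n-m$, and Sukegawa [13] reduced it further. Liu, Ge and Ye [14] have recently obtained

$$m^{\log d-2\log\log d+O(1)}\qquad\text{and}\qquad m^{\frac12\log m+O(1)}.$$

The exponent in Theorem 1 is of smaller order than both whenever $d\ge m^\gamma$ for a fixed $\gamma>0$, and in particular whenever $n\ge2m$. No improvement is claimed when $d$ is very small compared with $m$.

Strongly polynomial algorithms for linear programming have also been announced; see [15] and the work of OpenAI described there. They do not proceed along edges and give no bound on simplex iterations. The present proof requires only [3].

**Conclusion.** For rational data, and with the resources stated in Sec. 1, the entering columns can be chosen in polynomial time each so that the bound $\binom nm$ is replaced by an expected $m^{O(\log m/\log\log m)}$. The argument does not decide whether the coins or the large storage can be dispensed with, nor whether a polynomial number of iterations is attainable.

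**Acknowledgment.** Ordering faces by their tops, and exploring until a new constraint is met, are ideas of Kalai and Kleitman [6, 10, 11]. The perturbation of $b$ is due to Charnes [2]. The reduction to about $2m$ variables is the familiar one underlying the $d$-step problem [16]. Spreading a long computation over many short steps is a standard device in the theory of data structures.
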